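\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\maxmin}[3]{\left[\frac{#2}{#3}\right]#1}

\begin{document}

\title{A Short Proof of the Maximin Share\\ Dominance Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
An agent who splits a finite set of items into $d$ parts, and keeps $l$ parts chosen by an adversary, can secure her $l$-out-of-$d$ maximin share.
Segal-Halevi (2019) found an arithmetic condition that holds exactly when this share is at least as good as the $l'$-out-of-$d'$ share, for all finite sets and all monotonically increasing weak orderings of their subsets.
This note gives a shorter, self-contained proof of that characterization.
Each direction is a single count, with no case analysis.
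\end{abstract}

\section{Introduction}
The \emph{maximin share} (MMS) of \citet{budish2011combinatorial} measures how much a person may fairly demand when the items to be shared cannot be cut.
In its $l$-out-of-$d$ version, she divides the items into $d$ parts as well as she can, knowing that she will be left with the worst union of $l$ of them.

Suppose Alice, who is never harmed by an extra item, has been promised her 3-out-of-5 MMS of an inheritance.
Could she gain by asking for her 6-out-of-12 MMS instead?
She could not.
Whichever twelve bundles she has in mind, she can stack them in five piles of $2,2,2,3,3$ bundles, and then any three piles contain at least six of her bundles.
It does not matter which bundle goes in which pile.

Could she gain by asking for her 7-out-of-12 MMS?
This time she could, even though $7/12<3/5$.
If the inheritance consists of twelve identical coins, the new share is seven coins.
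To match it with five piles, she would need at least seven coins in the three smallest piles.
One of these would hold at least three coins, and hence so would each of the two remaining piles.
That takes $7+3+3=13$ coins, which is one too many.

One says that the pair $(3,5)$ \emph{dominates} $(6,12)$ but not $(7,12)$.
\citet{segalhalevi2019dominance} determined exactly which pairs dominate which.
The purpose of this note is to show that the two counts above, with letters in place of the numbers, prove his characterization in full.
Section \ref{sec:related} compares this proof with the original one.

\section{Notation}
\label{sec:model}
The model and the bracket notation follow \citet{segalhalevi2019dominance}.
Throughout, $X$ is a finite set of items and $\succeq$ is a complete and transitive relation on its subsets.
The only further assumption is \emph{monotonicity}: $A\succeq B$ whenever $A\supseteq B$.
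In particular, $\succeq$ need not be \emph{additive}, that is, it need not compare sets by a sum of item values.

A \emph{$d$-partition} of $X$ is a list $(Y_1,\ldots,Y_d)$ of pairwise disjoint sets whose union is $X$.
Empty parts are allowed, and each of them counts as a separate part.
For integers $1\leq l\leq d$, the \emph{$l$-out-of-$d$ maximin share} is
\begin{align*}
\maxmin{X}{l}{d}
~:=~
\max_{(Y_1,\ldots,Y_d)}
~~
\min_{\substack{J\subseteq\{1,\ldots,d\}\\ |J|=l}}
~~
\bigcup_{j\in J}Y_j,
\end{align*}
where the maximum ranges over the $d$-partitions of $X$.
Both extrema refer to $\succeq$, with ties broken arbitrarily.
Thus $\maxmin{X}{l}{d}\succeq W$ means that, in some $d$-partition of $X$, every union of $l$ parts is at least as good as $W$.

The pair $(l,d)$ \emph{dominates} $(l',d')$ if $\maxmin{X}{l}{d}\succeq\maxmin{X}{l'}{d'}$ for all $X$ and $\succeq$ as above.

\section{Characterization of dominance}
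\label{sec:char}
The following is the main result of \citet[Lemma 3.1]{segalhalevi2019dominance}.

\begin{lemma}
\label{lem:char}
Given integers $1\leq l\leq d$ and $1\leq l'\leq d'$, write $d'=qd-r$ with $q=\lceil d'/d\rceil$, so that $q\geq 1$ and $0\leq r<d$. Then
\begin{align*}
(l,d) \text{ dominates } (l',d')
\quad\iff\quad
ql-\min(l,r)\geq l'.
\end{align*}
\end{lemma}

In Alice's example, $l=3$, $d=5$ and $d'=12$. So $q=r=3$, and the condition reads $6\geq l'$.

\begin{proof}[Proof of Lemma \ref{lem:char}]
~\\
\noindent\textbf{If part.}
Take a partition of $X$ into $d'=qd-r$ bundles that attains $\maxmin{X}{l'}{d'}$.
Merge the bundles into $d$ parts, putting $q-1$ bundles in each of $r$ parts and $q$ bundles in each of the others.
Any $l$ parts together contain at least $ql-\min(l,r)\geq l'$ bundles, so by monotonicity their union is at least as good as $\maxmin{X}{l'}{d'}$.
Hence $\maxmin{X}{l}{d}\succeq\maxmin{X}{l'}{d'}$.

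\medskip
\noindent\textbf{Only-if part.}
Suppose the condition fails, so that both $l'>(q-1)l$ and $l'>ql-r$.
Let $X$ have $d'$ items, and order its subsets by size.
The partition into singletons shows that $\maxmin{X}{l'}{d'}$ has at least $l'$ items.
So if $\maxmin{X}{l}{d}\succeq\maxmin{X}{l'}{d'}$, then in some $d$-partition the $l$ smallest parts together have at least $l'$ items.
As $l'>(q-1)l$, one of them has at least $q$ items, and hence so does each of the other $d-l$ parts.
Counting all the items gives
\begin{align*}
d' ~\geq~ l'+q(d-l) ~>~ (ql-r)+q(d-l) ~=~ d',
\end{align*}
a contradiction.
\end{proof}

As Segal-Halevi notes, the counterexample can be made free of ties.
The proof above covers this version too.

\begin{corollary}
Lemma \ref{lem:char} remains true if dominance is defined using only additive orderings with positive item values and no ties between distinct subsets.
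\end{corollary}

\begin{proof}
The if part is unaffected.
The only-if part uses just one property of its ordering: $A\succeq B$ implies $|A|\geq|B|$.
Give item $j\in\{1,\ldots,d'\}$ the value $1+2^{-j}$.
The integer part of the value of a set is its size, so this property holds.
The fractional part determines the set, so there are no ties.
\end{proof}

\section{Related Work}
\label{sec:related}
The $l$-out-of-$d$ version of the maximin share is due to \citet{babaioff2021competitive}, who used it for agents with \emph{different entitlements}.
The best such share with $l/d$ at most the agent's entitlement is called the \emph{pessimistic share} by \citet{babaioff2021fair}.
For agents with \emph{equal entitlements}, \citet{hosseini2022ordinal} use $l$-out-of-$d$ shares as ordinal approximations of the usual MMS.

The closest work is that of \citet{segalhalevi2019dominance}, whose proof is the only earlier proof of the \emph{full characterization} known to me.
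The statement, the idea of merging the bundles of an optimal partition, and the test instance of $d'$ identical items are all his.
The present proof is simpler in the following respects.

In the \emph{if part}, the original proof singles out the $l'$ bundles that form a worst union.
It packs them into $l$ small parts, and packs the other bundles into $d-l$ large parts.
This takes one construction for $l\geq r$ and another for $l<r$, four inequalities to show that the packings exist, and a final comparison of small parts with large ones.
But there is no need to keep the worst union together, since \emph{every} union of $l'$ bundles is good enough.
Once that requirement is dropped, any even grouping works, and the expression $ql-\min(l,r)$ can be read off from it.
The same group sizes serve for all $l$ and $l'$.

In the \emph{only-if part}, the original proof evaluates the most balanced partition of the identical items, again separately for $l\geq r$ and $l<r$.
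It takes for granted that this partition is optimal, which is a standard fact about majorization of integer vectors (see \citealp{marshall2011inequalities}).
Here the failure of the condition is read as two inequalities that hold at once, and together they rule out every partition.
Neither the two cases nor the optimality fact is needed.
The balanced sizes $q-1$ and $q$ are used in the if part instead.

Comparisons between maximin shares, made by turning one partition into another, also appear in \citet[Appendix A]{segalhalevi2020competitive}.
\citet[Appendix C.2]{garg2025exploring} merge bundles in consecutive blocks to show that the pessimistic share equals the MMS when entitlements are equal.
Their argument corresponds to the \emph{special case} $l=1$ of the if part.

\begin{thebibliography}{8}

\bibitem[Babaioff et~al.(2021a)]{babaioff2021fair}
Babaioff, M., Ezra, T., and Feige, U. (2021a).
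Fair-share allocations for agents with arbitrary entitlements.
arXiv preprint 2103.04304.

\bibitem[Babaioff et~al.(2021b)]{babaioff2021competitive}
Babaioff, M., Nisan, N., and Talgam-Cohen, I. (2021b).
Competitive equilibrium with indivisible goods and generic budgets.
\emph{Mathematics of Operations Research}, 46(1):382--403.
arXiv preprint 1703.08150.

\bibitem[Budish(2011)]{budish2011combinatorial}
Budish, E. (2011).
The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes.
\emph{Journal of Political Economy}, 119(6):1061--1103.

\bibitem[Garg and Sharma(2025)]{garg2025exploring}
Garg, J. and Sharma, E. (2025).
Exploring relations among fairness notions in discrete fair division.
arXiv preprint 2502.02815.

\bibitem[Hosseini et~al.(2022)]{hosseini2022ordinal}
Hosseini, H., Searns, A., and Segal-Halevi, E. (2022).
Ordinal maximin share approximation for goods.
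\emph{Journal of Artificial Intelligence Research}, 74.
arXiv preprint 2109.01925.

\bibitem[Marshall et~al.(2011)]{marshall2011inequalities}
Marshall, A.~W., Olkin, I., and Arnold, B.~C. (2011).
\emph{Inequalities: Theory of Majorization and Its Applications}.
Springer, second edition.

\bibitem[Segal-Halevi(2019)]{segalhalevi2019dominance}
Segal-Halevi, E. (2019).
The maximin share dominance relation.
arXiv preprint 1912.08763.

\bibitem[Segal-Halevi(2020)]{segalhalevi2020competitive}
Segal-Halevi, E. (2020).
Competitive equilibrium for almost all incomes: Existence and fairness.
\emph{Autonomous Agents and Multi-Agent Systems}, 34.
arXiv preprint 1705.04212.

\end{thebibliography}

\end{document}
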